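# THE MEMORY COST OF LAST-ITERATE CONVERGENCE IN IMPERFECT INFORMATION EXTENSIVE-FORM GAMES UNDER BANDIT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how storage limits last-iterate convergence in two-player zero-sum imperfect information extensive-form games (IIEFGs) with perfect recall and bandit feedback. Let $N$ be the number of infoset-action pairs. We seek the smallest $C$ for which uncoupled learners, keeping $M$ bits between episodes and knowing the number of episodes $K$, hold the Nash gap below $C/\sqrt k$ for all $k\le K$ with probability $2/3$. For fixed $\gamma>0$, large $N$, $N^{1+\gamma}\le M\le N^{2-\gamma}$, and $K$ between a large power of $N$ and $\exp(N^{\gamma/20})$, we prove that the worst-case value is
$$C=\exp\Big(\Theta_\gamma\big(\sqrt{\log N\log K}\big)\Big).$$
With $\widetilde O(N^2)$ bits, $C=\mathrm{poly}(N,\log K)$ suffices. Thus nearly linear storage improves the known rates $k^{-1/8}$ and $k^{-1/4}$ to $K^{o(1)}k^{-1/2}$, but a guarantee $\widetilde O(\mathrm{poly}(N)k^{-1/2})$ of this form requires $N^{2-o(1)}$ bits. The lower bound holds even if the players share randomness and signal through their play.

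## 1 INTRODUCTION

IIEFGs model sequential competition in which each player sees only part of the state. When the rules are unknown, a Nash equilibrium (NE) must be learned from sampled episodes. Regret minimization achieves an NE gap of $\widetilde O(k^{-1/2})$ after $k$ episodes, provided that the policies are averaged (Kozuno et al., 2021; Bai et al., 2022; Fiegel et al., 2023). These methods store $O(N)$ numbers.

Citing the storage and computation that averaging requires, Anonymous asks instead that the policies actually played converge. That paper gives a model-free algorithm, based on negentropy weighted by a virtual transition, with a high-probability last-iterate rate of $\widetilde O(k^{-1/8})$. It also states a lower bound of $\Omega(\sqrt{N/k})$ and leaves the gap open. Fiegel et al. (2026) improve the rate to $\widetilde O(k^{-1/4})$, again storing $O(N)$ numbers. Since saving storage is one of the reasons to study the last iterate, we ask:

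*How close to $k^{-1/2}$ can the last iterate get if the players store little more than their policies?*

We answer this for guarantees that hold simultaneously in all episodes up to a known $K$. Our contributions are as follows.

- We give an uncoupled algorithm for every IIEFG that uses $O(N\log^2K)$ bits and has gap $\exp(O(\sqrt{\log(N\log K)\log K}))/\sqrt k$. With $O(N^2\log^2K)$ bits, the same scheme has gap $\mathrm{poly}(N,\log K)/\sqrt k$ (Theorem 5.1).

- We prove a matching lower bound for all learners with $N^{2-\gamma}$ bits, when $K$ lies between a large power of $N$ and $\exp(N^{\gamma/20})$ (Theorem 5.3 and Corollary 5.4). Two actions and horizon one suffice. Hence no choice of regularizer, virtual transition, loss estimator or optimism can reach $\widetilde O(\mathrm{poly}(N)k^{-1/2})$ at linear storage. At that rate, last-iterate convergence needs almost quadratically more memory than averaging.

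- To handle players that signal, we prove a decoupling lemma (Lemma B.2). When the interaction payoffs are small, it shows that players who stay near equilibrium gain almost nothing from the correlation between their private samples.

## 2 RELATED WORKS

### 2.1 Last-iterate Convergence with Bandit Feedback

For matrix games, Cai et al. (2023; 2025) obtain the rates $k^{-1/8}$ and $k^{-1/5}$. Fiegel et al. (2026) obtain $k^{-1/4}$ for matrix games and IIEFGs with a log-barrier. When the opponent's actions are observed, Hait et al. (2026) reach $\widetilde O(k^{-1/2})$ in matrix games, and Zhang (2026) does so with linear memory. We follow the first of these papers and Fiegel et al. (2026) in using a log-barrier.

Fiegel et al. (2025) state an $\Omega(k^{-1/4})$ lower bound on the $L^2$ norm of the gap over an infinite horizon. Their argument compares one player's observations in two games under the same policies of the opponent. They note that the protocol does not prevent players from passing bits through their policies. Our algorithm does exactly this, and Theorem 5.1 shows that no $k^{-1/4}$ barrier applies to the guarantee studied here. Our lower bound allows all such signalling.

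### 2.2 Memory and Query Complexity

Sharan et al. (2019) prove memory-sample trade-offs for regression. Marsden et al. (2022), Blanchard (2024) and Yu & Blanchard (2026) prove memory-query trade-offs for nonsmooth optimization and feasibility problems. From Marsden et al. and Blanchard we borrow nested scales, robustly independent sequences, and the treatment of memory as advice. Their oracles return one subgradient or separating hyperplane at a time. Our players can probe a fixed bilinear payoff from both sides, and the restriction on their probes comes from the last-iterate requirement.

Conditioning on the unqueried block of a random matrix follows Braverman et al. (2020). Our decoupling lemma adapts the polynomial method of Razborov (2003), using the factorization norm as in Linial & Shraibman (2009). The algorithm combines path following (Kojima et al., 1989), randomly shifted rounding (Saks & Zhou, 1999), and modular linear algebra in small space (see Liu et al., 2025).

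## 3 PRELIMINARIES

**Games and Learning Protocol** We use the model of Anonymous: a zero-sum partially observable Markov game with tree structure, perfect recall, horizon $H$ and rewards $r_h\in[0,1]$. The players have $X$ and $Y$ information sets (infosets) and $A$ and $B$ actions, and $N=XA+YB$. In episode $k$ they choose policies $\mu^k,\nu^k$, from which actions are drawn with fresh private randomness. Each player observes only its own infosets, its own actions and the rewards.

**Sequence-form Representations** A profile is a point $z=(\mu,\nu)$ of a polytope $\mathcal Z\subset[0,1]^N$. This polytope consists of the nonnegative points of an affine space, whose direction space we call $\mathcal L$. The value is $\mu^\top\mathbf G\nu$, where $\mathbf G$ has entries in $[0,1]$. Put $J=\begin{pmatrix}0&-\mathbf G\\ \mathbf G^\top&0\end{pmatrix}$. For an infoset-action pair $i$ at step $h$,
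$$\mathrm{NEGap}(z)=\max_{z''\in\mathcal Z}\langle Jz,z-z''\rangle,\qquad z_i(Jz)_i=\mp\,\mathbb E_z[r_h\mathbb I\{i\text{ is played}\}],\tag{1}$$
with the minus sign for the max-player.

**Bounded Memory** An *$M$-bit learner* knows its own tree, the sizes $XA$ and $YB$, and $K$. Between episodes it keeps a state in $\{0,1\}^M$. Its policy is an arbitrary function of this state, the index $k$ and a random tape $\omega$. Its next state is an arbitrary function of these and its observations in the episode. The tape is read-only, unlimited and may be shared. Computation within an episode is free.

**Learning Objective** We ask that
$$\mathbb P\big(\forall k\le K:\ \mathrm{NEGap}(\mu^k,\nu^k)\le C/\sqrt k\big)\ge 2/3.\tag{2}$$
Let $C^\star(N,M,K)$ be the infimum of the $C$ for which $M$-bit learners achieve (2) on all IIEFGs of size at most $N$. After a union bound, the rate of Anonymous corresponds to $C=\widetilde O(\mathrm{poly}(N)K^{3/8})$.

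**Additional Notations** We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $\bar N=N\log K$.

## 4 ALGORITHM

### 4.1 From Episodes to Matrix-Vector Queries

For a positive $z\in\mathcal Z$ and $\tau>0$, let $D=\mathrm{diag}(z)$ and let $\Pi$ be the orthogonal projector onto $D^{-1}\mathcal L$. Define
$$\rho=\Pi(DJz/\tau-\mathbf 1),\qquad \widetilde J=\Pi DJD\Pi/\tau .$$
Here $\rho$ is the optimality residual for the log-barrier of weight $\tau$, and $\widetilde J$ is skew-symmetric. The projector has one block per player, which that player can compute.

To *query* a vector $w$ with $\|w\|\le1/2$, the players repeatedly play $z'=z\circ(\mathbf 1+\Pi w)$. By (1), each can estimate its own half of
$$\Pi(DJz'/\tau-\mathbf 1)=\rho+\widetilde Jw .$$
We fix an accuracy $\zeta$. By Hoeffding's inequality, $O(N\log K/(\zeta\tau)^2)$ episodes give error at most $\zeta$, except with probability $1/(10K)$. A query is *safe* if also $\|\rho+\widetilde Jw\|\le1$. Safe queries have gap at most $3N\tau$ (Lemma A.1).

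### 4.2 Signalling through Safe Queries

Let $f$ be the Frobenius norm of either off-diagonal block of $\widetilde J$. Then $\|\widetilde J\|\le f\le N/\tau$. Suppose both players know a bound $\Gamma\ge\max(f,1/100)$.

A player *sweeps* by querying $0$ and $e_i/(200\Gamma)$ for each of its own coordinates $i$, while the opponent keeps its half of $w$ at zero. The opponent estimates $f$ by accumulating the squared norms of the differences. A player sends the bit 1 by sweeping, and the bit 0 by querying zero for equally long. The receiver reads 1 if its estimate is at least $\Gamma/10$.

The *channel search* starts from $\Gamma=N/\tau$ and repeats the following while $\Gamma>1/100$. The min-player sweeps, and the max-player sends 1 if its estimate is at least $\Gamma/4$ and 0 otherwise. On 1 the search succeeds and stops. On 0 both players halve $\Gamma$.

### 4.3 A Ladder of Preconditioners

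A Newton step solves $(I+\widetilde J)w\approx-\rho$. This system can be very ill-conditioned, so we approach it in stages. Fix a power of two $\Lambda\ge2$. Let $L$ be the least integer with $\Lambda^L\ge100N/\tau$, and put $\lambda_j=\Lambda^{L-j}$. Let $\Delta$ be the largest power of two below $1/(1000N\Lambda)$. Starting from $P_0=I/\lambda_0$, define
$$Q_j=(\lambda_{j+1}I+\widetilde J)P_j,\quad \bar Q_j=\Delta\lfloor Q_j/\Delta+o_j\rfloor,\quad U_j=\Delta\lfloor\bar Q_j^{-1}/\Delta\rfloor,\quad P_{j+1}=P_jU_j .$$
Rounding is entrywise. Each player rounds its own rows with a private offset $o_j$, drawn afresh for each Newton step and level, uniformly from the multiples of $\zeta$ in $[0,1)$.

To obtain an entry in column $i$ of $\bar Q_j$, the players query $0$ and $P_je_i/4$. The owner of the row then rounds the result and sends it. The *stored* version of the algorithm keeps the matrices. The *recomputing* version keeps none of them and measures an entry again whenever it is needed.

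> **Algorithm 1** Path following with a ladder of preconditioners
>
> **Input:** $K$, $\Lambda$, $\zeta$. **Initialize:** $z=\arg\max_{\mathcal Z}\sum_i\log z_i$ and $\tau=10N$.
>
> **while** $\tau\ge K^{-1/2}$ **do**
> 1. Query $0$ to obtain an estimate $\widehat\rho$ of $\rho$.
> 2. Run the channel search.
> 3. If it succeeds, exchange the halves of $\widehat\rho$ and set $w=-P_L\widehat\rho$. Otherwise set $w=-\widehat\rho$.
> 4. Set $z\leftarrow z\circ(\mathbf 1+\Pi w)$ and $\tau\leftarrow\tau/(1+\frac1{10\sqrt N})$.
>
> Play $z$ in any remaining episodes.

The point $z$ is stored through the logarithms of its action probabilities, rounded to $O(\log K)$ bits and renormalized when used.

## 5 ANALYSIS

### 5.1 Upper Bound of Last-iterate Convergence

**Theorem 5.1.** *There is a universal constant $c$ such that, for every IIEFG with $4\le N\le K$, Algorithm 1 with suitable $\Lambda,\zeta$ satisfies (2) as follows, without shared randomness.*

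*(a) The recomputing version uses $cN\log^2K$ bits and has $C=\exp(c\sqrt{\log\bar N\log K})$.*

*(b) The stored version uses $cN^2\log^2K$ bits and has $C=\bar N^c$.*

**Remark 5.2.** For a fixed game, part (a) gives gap $K^{-1/2+o(1)}$ in the last episode. The polynomial factors in $N$ are not optimized.

**Proof Sketch** Each level of recomputation multiplies the number of queries by $\bar N^{O(1)}$. The accuracy needed for one level costs a factor $\Lambda^{O(1)}$, but this factor is paid only once. Balancing $\bar N^{O(\log K/\log\Lambda)}$ against $\Lambda^{O(1)}$ gives (a). Appendix A has the complete proof.

### 5.2 Lower Bound of Last-iterate Convergence

**Theorem 5.3.** *Fix $\gamma\in(0,1)$ and let $c_\gamma=3\lceil200/\gamma\rceil^2$. Let $n$ be sufficiently large in terms of $\gamma$, and suppose*
$$M\le n^{2-\gamma},\qquad n^{c_\gamma}\le K\le\exp(n^{\gamma/8}).$$
*For any two $M$-bit learners there is an IIEFG with $H=1$, $X=Y=n$ and $A=B=2$ on which, with probability greater than $1/3$, some $k\le K$ has*
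$$\mathrm{NEGap}(\mu^k,\nu^k)>\exp\Big(\frac\gamma{40}\sqrt{\log n\log K}\Big)\,k^{-1/2}.$$

**Proof Sketch** The payoff matrix is a sum of $L$ random layers of rapidly decreasing size. A near-equilibrium policy must lie close to the kernels of the large layers. We first reduce the players' feedback to noisy matrix-vector products.

We then argue by induction on the layers. Suppose the policies played in every short window lie near a low-dimensional subspace. A window $n^{\gamma/4}$ times longer can then be simulated with few products involving the next layer. These products and $M$ bits of advice cannot locate many vectors in its kernel, so the longer window is also confined. The last layer contradicts this confinement, because solving the game requires many different directions. Appendix B has the complete proof.

**Corollary 5.4.** *Fix $\gamma\in(0,1/2)$. For large $N$, $N^{1+\gamma}\le M\le N^{2-\gamma}$ and $N^{c_{\gamma/2}}\le K\le\exp(N^{\gamma/20})$,*
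$$\log C^\star(N,M,K)=\Theta_\gamma\big(\sqrt{\log N\log K}\big).$$

*Proof.* Use Theorem 5.1(a), and Theorem 5.3 with $n=\lfloor N/4\rfloor$ and $\gamma/2$. ∎

**Remark 5.5.** Suppose learners with $n^{2-\gamma}$ bits guarantee gap $\widetilde O(n^bk^{-\alpha})$ in the sense of (2), with $b\ge5$ and $\alpha\le1/2$. Taking $K=\lceil n^{(80b/\gamma)^2}\rceil$ and $n\to\infty$ in Theorem 5.3 gives $\alpha\le\frac12-\frac{\gamma^2}{6400b}$. So any fixed polynomial dependence on the size forces an exponent strictly below $1/2$.

## 6 CONCLUSION

We determined the optimal last-iterate rate with subquadratic memory, up to constants in the exponent of its overhead, in the range of Corollary 5.4. Nearly quadratic memory is necessary and sufficient to remove the superpolynomial overhead. The separation is asymptotic and its constants are large. The lower bound concerns the simultaneous guarantee (2), and it does not cover bounds on the expected gap.

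## REFERENCES

Anonymous. Learning imperfect information extensive-form games with last-iterate convergence under bandit feedback. Manuscript under review.

Y. Bai, C. Jin, S. Mei, T. Yu. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*, 2023.

Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. arXiv:2506.03464, 2025.

K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

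C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, M. Valko. Adapting to game trees in zero-sum imperfect information games. *ICML*, 2023.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.

S. Hait, P. Li, H. Luo, M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.

M. Kojima, S. Mizuno, A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Mathematical Programming*, 1989.

T. Kozuno, P. Ménard, R. Munos, M. Valko. Learning in two-player zero-sum partially observable Markov games with perfect recall. *NeurIPS*, 2021.

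N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.

Y. Liu, H.-A. Nguyen, J. Yang. Numerical linear algebra in linear space. arXiv:2507.02433, 2025.

A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.

M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS*, 1999.

V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

J. Yu, M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

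## A PROOF OF THE UPPER BOUND

Take $\zeta$ to be a power of two of order $(\bar N\Lambda)^{-c_0}$, for a large constant $c_0$. Call a run *accurate* if every query has error at most $\zeta$ and no entry of any $Q_j$ is within $8\zeta$ of a rounding breakpoint. In an accurate run, every measurement of an entry of $\bar Q_j$ returns the same value.

The offsets $o_j$ are independent of $Q_j$, so a given entry is that close to a breakpoint with probability $O(\zeta/\Delta)$. There are $O(\sqrt N\log K)$ Newton steps, each with $O(\log K)$ levels. At most $K$ queries are made. Hence the run is accurate with probability at least $0.8$, and we assume from now on that it is.

Since $\ker\Pi=D\mathcal L^\perp$, we have
$$\|\rho\|=\min_{y\in\mathcal L^\perp}\|z\circ(Jz+y)/\tau-\mathbf 1\|.\tag{3}$$

**Lemma A.1** (Safe queries). *The profile played in a safe query has gap at most $3N\tau$.*

*Proof.* Choose $y\in\mathcal L^\perp$ so that $s=Jz'+y$ satisfies $z\circ s/\tau=\mathbf 1+\rho+\widetilde Jw$. The entries of this vector lie in $[0,2]$. For any $z''\in\mathcal Z$,
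$$\langle Jz',z'-z''\rangle=\langle s,z'-z''\rangle\le\langle s,z'\rangle\le3N\tau .$$
∎

**Lemma A.2** (Channel). *Suppose $\|\rho\|\le1/5$. All queries in the channel search are safe. If it fails, then $\|\widetilde J\|\le1/100$. If it succeeds, either player can send a bit with $O(N)$ safe queries.*

*Proof.* While $f\le\Gamma$ and $\Gamma>1/100$, a sweep has $\|w\|\le1/2$ and $\|\widetilde Jw\|\le1/200$, so it is safe. The estimate of $f$ has error $O(\zeta\sqrt N\,\Gamma)\le\Gamma/100$. Silence gives an estimate of at most $\Gamma/100$, so it is read as 0.

If the max-player's estimate is below $\Gamma/4$, then $f\le\Gamma/2$ and halving preserves $f\le\Gamma$. Otherwise $f\ge0.24\Gamma$, and a sweep by either player is read as 1. ∎

**Lemma A.3** (Ladder). *For all $j\le L$, $\|(\lambda_jI+\widetilde J)P_j-I\|\le1/100$. If $\|\rho\|\le1/5$, the queries $P_je_i/4$ are safe.*

*Proof.* The bound holds for $j=0$ by the choice of $\lambda_0$. Suppose it holds for $j$. Skew-symmetry gives, for every unit vector $x$,
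$$0.99^2\le\lambda_j^2\|P_jx\|^2+\|\widetilde JP_jx\|^2\le1.01^2 .$$
This proves safety, since $\lambda_j\ge1$. It also places the singular values of $Q_j$ in $[0.99/\Lambda,1.01]$. Both roundings change a matrix by at most $N\Delta\le1/(1000\Lambda)$ in norm. Thus $\|\bar Q_j^{-1}\|\le2\Lambda$, and
$$\|Q_jU_j-I\|\le\|Q_j-\bar Q_j\|\,\|\bar Q_j^{-1}\|+\|Q_j\|\,\|U_j-\bar Q_j^{-1}\|\le1/100 .$$
∎

**Lemma A.4** (Path following). *Every Newton step starts with $\|\rho\|\le1/5$.*

*Proof.* At the initial point, $\Pi\mathbf 1=0$, so (1) gives $\|\rho\|\le\sqrt N/\tau\le1/10$ before rounding.

Consider a step and replace $w$ by $\Pi w$. By Lemmas A.2 and A.3, both branches give $e=(I+\widetilde J)w+\rho$ with $\|e\|\le1/50$. Hence $\|w\|\le0.22$. Let $z^+=z\circ(\mathbf 1+w)$, and choose $s\in Jz^++\mathcal L^\perp$ with $z\circ s/\tau=\mathbf 1-w+e$. Then
$$\|z^+\circ s/\tau-\mathbf 1\|=\|-w\circ w+(\mathbf 1+w)\circ e\|\le0.073 .$$
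After $\tau$ is decreased, (3) bounds the new residual by $0.1+1.1\cdot0.073<0.19$.

A relative rounding error of norm $\eta$ in $z$ adds $O((1+N/\tau)\eta)$ to this bound. This is below $0.01$ with $O(\log K)$ bits of precision. The integer parts of the stored logarithms also fit in $O(\log K)$ bits, because coordinates start at $\Omega(1/N)$ and change by a bounded factor per step. ∎

**Lemma A.5** (Recomputation). *Let $\Lambda$ be a power of two within a factor two of $\exp\sqrt{\log\bar N\log K}$. A Newton step can be carried out with $\bar N^{O(L)}$ queries and $O(LN\log K)$ bits.*

*Proof.* The product $P_jw=\lambda_0^{-1}U_0\cdots U_{j-1}w$ can be computed exactly by reading each entry of each $U_l$ once. For $w$ with $O(\log K)$-bit entries, this takes $O(N\log K)$ bits, because $L\log(N\Lambda)=O(\log K)$.

By Cramer's rule, an entry of $U_l$ is determined by two determinants of submatrices of $\bar Q_l/\Delta$. These are integers with $O(N\log\Lambda)$ bits. Compute each modulo $O(N\log\Lambda)$ primes larger than $N$, one prime at a time. For a given prime, repeated matrix-vector products yield the traces of the first $N$ powers, and Newton's identities yield the determinant. Chinese remaindering recovers the integer. This uses $O(N\log K)$ bits and reads $\bar N^{O(1)}$ entries of $\bar Q_l$.

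Thus the number $t_j$ of queries needed for an entry of $\bar Q_j$, including its transmission, satisfies $t_j\le\bar N^{O(1)}(1+\max_{l<j}t_l)$. The recursion has depth at most $L$. Both players execute it in lockstep, since they share every entry that is read. ∎

*Proof of Theorem 5.1.* In (a), $L=O(\sqrt{\log K/\log\bar N})$. By Lemma A.5, a step lasts at most $\mathcal T/\tau^2$ episodes, where
$$\mathcal T=\bar N^{O(L)}\Lambda^{O(1)}=\exp\big(O(\sqrt{\log\bar N\log K})\big).$$
In (b), take $\Lambda=2$ and measure each entry once. Then $\mathcal T=\bar N^{O(1)}$, and the current matrices occupy $O(N^2\log N\log K)$ bits.

Summing the geometric series of step lengths shows that an episode $k$ played at parameter $\tau$ has $k=O(\sqrt N\,\mathcal T/\tau^2)$. All queries are safe, so its gap is at most $3N\tau=O(N^{5/4}\sqrt{\mathcal T/k})$. After the loop ends, the gap is at most $3N/\sqrt K$. ∎

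## B PROOF OF THE LOWER BOUND

This appendix has its own parameters. Put
$$L=\Big\lfloor\sqrt{\tfrac{\log K}{3\log n}}\Big\rfloor,\quad S=n^L,\quad C=S^{\gamma/20},\quad g=\lceil n^{\gamma/4}\rceil,$$
$$d=\lfloor n/(16L)\rfloor,\quad m=\lceil3n^{1-\gamma/2}\rceil,\quad p=m\lceil\log_2K\rceil,$$
$$\beta=8n^2C/\sqrt K,\quad \varepsilon=401nC\beta,\quad T=K\varepsilon^2=3208^2n^6C^4,$$
$$\sigma_i=S^{-i-2},\quad \delta_i=n^{11}\varepsilon/\sigma_i .$$
We have $200/\gamma\le L\le n^{\gamma/16}$, $K\ge S^{3L}$ and $\log C\ge\frac\gamma{40}\sqrt{\log n\log K}$. For large $n$, it follows that
$$36nT\le g^{L-1},\quad g^L\le\sqrt S,\quad K^{-1/2}\le\varepsilon\le S^{-L-4},\quad 2gp+m\le d/4.\tag{4}$$
It suffices to show that (2) fails for this $C$.

### B.1 The Hard Instances

Let $G\in\mathbb R^{n\times n}$ be symmetric and $\theta\in\mathbb R^n$. In the game $(G,\theta)$, the state $(x,y)$ is uniform on $[n]^2$. The max-player sees $x$ and plays $a=\pm1$. The min-player sees $y$ and plays $b=\pm1$. Put $\phi=ae_x$ and $\chi=be_y$. The reward is $(1+R)/2$, where $R=\pm1$ has conditional mean $\phi^\top(G\chi-\theta)$.

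Identify the policies with $u=\mathbb E\phi$ and $v=\mathbb E\chi$, which range over $[-1/n,1/n]^n$. Then
$$\mathrm{NEGap}=\tfrac1{2n}\big(\|Gv-\theta\|_1+\|Gu\|_1\big)+\tfrac12u^\top\theta .$$
If $\|G^{-1}\theta\|\le1/(2n)$, then $u^\top\theta\ge-\|Gu\|_1/(2n)$, and so
$$\|Gu\|+\|Gv-\theta\|\le4n\,\mathrm{NEGap}.\tag{5}$$

For $i\in[L]$, independently draw a standard Gaussian $E_i\in\mathbb R^{n\times d}$ and a matrix $W_i\in\mathbb R^{d\times n}$ with density proportional to
$$\det(WW^\top)^{-\kappa}e^{-\|W\|_F^2/2},\qquad \kappa=(n-d-m)/2.\tag{6}$$
By Fact C.1, $W_i$ can be written as $\Xi_i^{1/2}(Y_iY_i^\top)^{-1/2}Y_i$. Here $\Xi_i$ is Wishart with $d+m$ degrees of freedom, and $Y_i$ is an independent standard Gaussian matrix. Define
$$G_i=E_iW_i+W_i^\top E_i^\top,\qquad G_0=\sum_{i=1}^L\sigma_iG_i,\qquad G=G_0+\sigma_{L+1}I .$$
Call $W_i$ *regular* if its singular values lie in $[1,\sqrt n]$. Call $w$ *$i$-admissible* if $\sigma_j\|W_jw\|\le16\varepsilon$ for all $j\le i$.

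**Lemma B.1.** *With probability at least $0.99$ the matrices are* good*, meaning that:*

- *every $W_i$ is regular and $\|G_i\|\le4n$;*
- *$\|G^{-1}\|\le1/\sigma_{L+1}$;*
- *every $w$ with $\|Gw\|\le2\varepsilon$ is $L$-admissible.*

*Proof.* Apply Fact C.1(i). Since $\sqrt{d+m}-\sqrt d\ge1.5n^{(1-\gamma)/2}$, all $W_i$ are regular with probability $1-o(1)$. Since $2Ld\le n/8$, the singular values of $[E_1,Y_1^\top,\dots,E_L,Y_L^\top]$ lie in $[\sqrt n/2,2\sqrt n]$ with probability $1-o(1)$. On these events $\|G_i\|\le4n$, and $P=[E_1,W_1^\top,\dots,E_L,W_L^\top]$ has least singular value at least $1/4$.

Now $G_0=P\big(\bigoplus_i\sigma_i\begin{pmatrix}0&I\\I&0\end{pmatrix}\big)P^\top$. Hence $\sigma_i\|W_iw\|\le4\|G_0w\|$, and the nonzero eigenvalues of $G_0$ have modulus at least $\sigma_L/16\ge2\sigma_{L+1}$. The eigenvalue bound gives $\|G^{-1}\|\le1/\sigma_{L+1}$ and $\|G_0w\|\le2\|Gw\|$. ∎

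### B.2 Decoupling the Players

Fix the tape $\omega$, so that the learners are deterministic. Let $\mathbb P_0$ be the law under which $\phi,\chi$ are drawn independently from the current policies and $R$ is a fair sign. Relative to $\mathbb P_0$, an episode of $(G,\theta)$ has density
$$1+R\big[\phi^\top(Gv-\theta)+(\chi-v)^\top Gu+(\phi-u)^\top G(\chi-v)\big].\tag{7}$$
Let $\Phi(y)=y\min\{1,\max\{0,2-\|y\|/\varepsilon\}\}$. This map is 2-Lipschitz and bounded in norm by $\varepsilon$. It is the identity for $\|y\|\le\varepsilon$ and zero for $\|y\|\ge2\varepsilon$. The *decoupled process* uses instead the density $1+R\xi$, where
$$\xi=\phi^\top(\Phi(Gv)-\theta)+(\chi-v)^\top\Phi(Gu).$$
For $\|\theta\|\le\varepsilon$ we have $|\xi|\le4\varepsilon$. Changing both values of $\Phi$ by at most $\eta$ changes $\xi$ by at most $3\eta$.

**Lemma B.2** (Decoupling). *Let $\|\theta\|\le\varepsilon$ and $0<\|G\|\le1/8$. Run the learners for at most $K$ episodes from any fixed states. Let $\mathcal E$ be the intersection of an event determined by the max-player's observations and one determined by the min-player's. Suppose that on $\mathcal E$ every played profile has $\|Gu\|,\|Gv\|\le\varepsilon$. Then the probabilities of $\mathcal E$ in the game and in the decoupled process differ by at most*
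$$0.04+10^5(T\log K)^2\|G\| .$$

*Proof.* Put $\psi=(\phi-u)^\top G(\chi-v)/\|G\|$, so that $|\psi|\le4$. Consider the polynomial
$$h(\alpha,t)=\mathbb E_0\Big[\mathbb I_{\mathcal E}\prod_k(1+\alpha R_k\xi_k+tR_k\psi_k)\Big]=\sum_jh_j(t)\alpha^j=\sum_{j,l}h_{j,l}\alpha^jt^l .$$
By (7), the two probabilities are $h(1,\|G\|)$ and $h(1,0)$.

*Truncating in $\alpha$.* For real $|t|\le1/8$, $h(1,t)$ is a probability. Apply Lemma C.2 with $q_k=1+tR_k\psi_k$. It gives $|h(\alpha,t)|\le e^{16|\alpha|^2T}$ for all complex $\alpha$. Cauchy's estimate on $|\alpha|=2$ gives $|h_j(t)|\le2^{-j}e^{64T}$. So the terms with $j>j_0:=\lceil100T\rceil$ contribute at most $0.01$ to $h(1,t)$.

*A bound for complex $t$.* We claim that
$$|h(\alpha,t)|\le(1+4\varepsilon|\alpha|)^K\quad\text{for all complex }\alpha\text{ and }|t|\le1.\tag{8}$$
Fix the past rewards. For a function $\Psi$ of the two private histories, let $\|\Psi\|_*$ be the infimum of $\max\|F\|\cdot\max\|F'\|$ over representations $\Psi=\sum_iF_iF_i'$. Here $F$ depends only on the max-player's history and $F'$ only on the min-player's. This is a norm, and it is submultiplicative under pointwise products. Averaging over $\phi$ or $\chi$ does not increase it. Also $\|\mathbb I_{\mathcal E}\|_*\le1$ and $\|\xi_k\|_*\le4\varepsilon$.

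Integrate out the episodes from last to first. For each value of $R$,
$$\mathbb E_{\phi,\chi}[\Psi(1+tR\psi)]=\sum_i\Big(\mathbb EF_i\,\mathbb EF_i'+tR\,\mathbb E[F_i(\phi-u)]^\top\tfrac G{\|G\|}\mathbb E[F_i'(\chi-v)]\Big).$$
Since $\|\phi\|=1$, we have $\|\mathbb E[F_i(\phi-u)]\|\le\mathbb E|F_i-\mathbb EF_i|$. Therefore
$$|\mathbb EF_i|^2+\|\mathbb E[F_i(\phi-u)]\|^2\le\mathbb E|F_i|^2,$$
and likewise for $F_i'$. So this operation does not increase the norm. The term $\alpha R\xi$ adds at most $4\varepsilon|\alpha|\,\|\Psi\|_*$, and averaging over $R$ preserves the bound. This proves (8).

*Truncating in $t$.* Cauchy's estimate on $|\alpha|=1/K$ and $|t|=1$ gives $|h_{j,l}|\le eK^j$. Put $l_0=\lceil(j_0+1)\log K\rceil\le104T\log K$. For $|t|\le1/8$, the terms with $j\le j_0$ and $l>l_0$ total at most $eK^{j_0+1}8^{-l_0}\le0.01$.

Hence on $[-1/8,1/8]$, the function $h(1,\cdot)$ is within $0.02$ of a polynomial of degree at most $l_0$. That polynomial is bounded there by $1.02$. By Fact C.1(iv), its derivative is at most $9l_0^2$, which proves the lemma. ∎

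### B.3 Hiding a Kernel from Two-sided Queries

A *right query* to $W$ returns $Wx$, and a *left query* returns $W^\top y$.

**Lemma B.3.** *Let $W$ have density (6), and let $q+m\le d/4$. Suppose a randomized algorithm makes at most $q$ adaptive left or right queries and outputs $V\in\mathbb R^{n\times m}$ with orthonormal columns. Then*
$$\mathbb P(W\text{ is regular and }\|WV\|\le n^{-10})\le2^{-m^2}.$$

*Proof.* We show that a successful transcript makes a very rare event too likely.

*The posterior.* We may assume that the algorithm is deterministic. Add queries so that there are exactly $q_1=\lfloor d/4\rfloor$ orthonormal right queries, whose span contains the columns of $V$. Then add left queries so that there are exactly $q_2=2q_1$ orthonormal ones, whose span contains all right answers. Put $d'=d-q_2$.

Let $V_\perp$ be an orthonormal basis of the unqueried right space. In an adapted left basis,
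$$W=\begin{pmatrix}W_\circ\\ ZV_\perp^\top\end{pmatrix},$$
where $W_\circ$ is known and $Z$ is $d'\times(n-q_1)$. Under a standard Gaussian prior, $Z$ would be standard Gaussian given the transcript, because each query is linear and is chosen from earlier answers.

Let $\Pi$ project onto $\ker W_\circ$, and put $\Gamma=V_\perp^\top\Pi V_\perp$. The Schur complement of $W_\circ W_\circ^\top$ in $WW^\top$ is $\Sigma=Z\Gamma Z^\top$. Thus the posterior of $Z$ under (6) is the Gaussian law weighted by $\det(\Sigma)^{-\kappa}$.

*Successful transcripts.* It suffices to consider transcripts with $W_\circ W_\circ^\top\succeq I$ and $\|W_\circ V\|\le n^{-10}$. For these, $\|(I-\Pi)V\|\le n^{-10}$. As $V_\perp^\top V=0$, the map $V_\perp^\top\Pi$ has norm at most $2n^{-10}$ on the $m$-dimensional range of $\Pi V$. It vanishes on the $q_2$-dimensional row space of $W_\circ$, which is orthogonal to that range.

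Hence at most $n_1=n-q_2-m$ eigenvalues of $\Gamma$ exceed $4n^{-20}$. In an eigenbasis of $\Gamma$, write
$$\Sigma=\Sigma_1+\Sigma_2,\qquad\Sigma_j=Z_j\Gamma_jZ_j^\top,$$
where $Z_1$ has $n_1$ columns, $\Gamma_1\preceq I$ and $\Gamma_2\preceq4n^{-20}I$. Write $Z_1=\Xi^{1/2}O$ with $\Xi=Z_1Z_1^\top$.

Let $\mathfrak m$ be the Gaussian measure weighted by $\det(\Sigma_1)^{-\kappa}$ and restricted to the set $\{O\Gamma_1O^\top\succeq I/(2n)\}$. We have
$$\det\Sigma_1=\det\Xi\cdot\det(O\Gamma_1O^\top),\qquad n_1-2\kappa=d'.$$
By Fact C.1(ii), $\mathfrak m$ has finite mass $|\mathfrak m|$. If this mass is nonzero, then after normalization $\Xi$, $O$ and $Z_2$ are independent, and $\Xi$ is the Gram matrix of a *square* Gaussian matrix.

If $W$ is regular, then $\Sigma\succeq I$ and $\|Z\|\le\sqrt n$. So $\Sigma_1\succeq I/2$ and $O\Gamma_1O^\top\succeq I/(2n)$. Since $\Sigma\succeq\Sigma_1$, the unnormalized posterior mass of regularity is at most $|\mathfrak m|$.

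*The rare event.* Let $\mathcal R$ be the event that $W$ has $m$ singular values at most $2n^{-4}$. By Lemma C.3(b) and Markov's inequality, the following conditions hold together on a set of $\mathfrak m$-mass at least $\frac14n^{-5m^2}|\mathfrak m|$:
$$\Xi\succeq n^{-14}I,\qquad \Xi\text{ has }m\text{ eigenvalues at most }n^{-8},\qquad\|Z_2\|\le n .$$
On this set, $\Sigma_1\succeq\frac12n^{-15}I$ and $\Sigma_2\preceq4n^{-18}I$. Hence $(\det\Sigma/\det\Sigma_1)^\kappa\le e^{4/n}\le2$.

Moreover, $\Sigma\preceq\Xi+4n^{-18}I$ has $m$ eigenvalues at most $2n^{-8}$. Since $\Sigma^{-1}$ is a principal submatrix of $(WW^\top)^{-1}$, interlacing shows that $\mathcal R$ holds. For each such transcript we conclude that
$$\mathbb P(\mathcal R\mid\text{transcript})\ge\tfrac18n^{-5m^2}\,\mathbb P(W\text{ regular}\mid\text{transcript}).$$
Under (6), $W$ has the singular values of a $d\times(d+m)$ Gaussian matrix. Lemma C.3(a) gives
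$$\mathbb P(\mathcal R)\le d^m(2n^{-4}\sqrt d)^{2m^2}\le n^{-6m^2}.$$
Averaging over transcripts bounds the required probability by $8n^{-m^2}\le2^{-m^2}$. ∎

### B.4 Confinement of the Played Policies

Let $k_0=\lfloor10^{-4}/\beta^2\rfloor<K$, and let $\mathsf s$ be a pair of memory states. *Run $j$* consists of episodes $k_0+1,\dots,K$ of the decoupled process with $\theta=\beta e_j$, started from $\mathsf s$. Concatenate the runs $j=1,\dots,n$. Given the matrices, $\omega$ and $\mathsf s$, the memory states form a Markov chain of length at most $nK$.

A *$\delta$-chain* is a sequence of vectors, each at distance greater than $\delta$ from the span of its predecessors. Every subsequence of a $\delta$-chain is a $\delta$-chain.

Put $\ell_i=g^{i-1}\lfloor1/(18\varepsilon^2)\rfloor$. By (4), $\ell_L\ge nK$. For an interval of episodes, list the played vectors $u,v$ in order. Let $\mathcal B_i$ be the event that some subsequence is a $\delta_i$-chain of $p$ vectors, all $i$-admissible. Let $\pi_i$ be the maximum probability of $\mathcal B_i$ over $\mathsf s$, over intervals of length at most $\ell_i$, and over the memory states at the start of the interval.

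**Lemma B.4.** *For every $\omega$, the probability that the matrices are good and $\pi_L>0.01$ is at most $0.01$.*

*Proof.* For each level $i$ we build a family of algorithms that know all the matrices except $W_i$. An algorithm in the family is indexed by $\mathsf s$, an interval of length at most $\ell_i$, its starting states, and $p$ positions among its played vectors. The number of indices is at most
$$2^{4M}(nK)^2(2nK)^p\le2^{m^2/2}.$$

*Simulation.* The algorithm simulates the interval, using a substitute for each value $\Phi(Gw)$. For $i=1$ the substitute is zero.

For $i>1$ it maintains a subspace $\mathcal U$, initially $\{0\}$. If $w$ is not $(i-1)$-admissible, the substitute is zero. Otherwise, it first adds $w$ to $\mathcal U$ if $\mathrm{dist}(w,\mathcal U)>\delta_{i-1}$. An addition costs two queries, $W_iw$ and $W_i^\top E_i^\top w$, which reveal $G_iw$. It then uses the substitute
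$$\Phi\big(Gw-\sigma_iG_i(w-\Pi_{\mathcal U}w)\big),$$
which it can compute.

Let $\mathbb Q$ be the law of this simulation, and let $\mathcal A$ be the event that fewer than $gp$ vectors are added. The algorithm gives up if $\mathcal A$ fails, so it makes at most $2gp$ queries. Otherwise it forms the matrix of the vectors at the $p$ chosen positions, and outputs its top $m$ left singular vectors $V$.

*Chains give kernel vectors.* Suppose the chosen vectors form an $i$-admissible $\delta_i$-chain. The product of the singular values of their matrix exceeds $\delta_i^p$, and each singular value is at most $\sqrt p$. If the $m$-th were below $\delta_i/2$, we would get
$$2^p<(2\sqrt p/\delta_i)^m\le K^m\le2^p,$$
which is absurd. Hence
$$\|W_iV\|\le\frac2{\delta_i}\sqrt p\,\frac{16\varepsilon}{\sigma_i}\le n^{-10}.$$

Let $\Omega_i$ be the sum, over all indices, of the probability of such an output given the matrices. By Lemma B.3 and (4), $\mathbb E[\Omega_i\mathbb I\{\text{good}\}]\le2^{-m^2/2}$. By Markov's inequality, the probability that the matrices are good and some $\Omega_i$ exceeds $2^{-m^2/4}$ is at most $L2^{-m^2/4}\le0.01$.

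Fix good matrices outside this event. For every $\mathsf s$, interval and starting states, we then have
$$\mathbb Q(\mathcal B_i\cap\mathcal A)\le2^{-m^2/4}.$$

*Accuracy of the simulation.* For $i=1$, the substitutes have error at most $\varepsilon$. For $i>1$, the substitute for a non-admissible vector is exact by Lemma B.1. Every other substitute has error at most
$$8n\sigma_i\delta_{i-1}=8n^{12}\varepsilon/S\le\varepsilon g^{-L}.$$
In both cases, Lemma C.2 applies with $2\eta^2\ell_i\le1$. In the decoupled process, therefore,
$$\mathbb P(\mathcal B_i\cap\mathcal A)\le2\sqrt{\mathbb Q(\mathcal B_i\cap\mathcal A)}\le2\cdot2^{-m^2/8}.$$

For $i>1$, the added vectors form an $(i-1)$-admissible $\delta_{i-1}$-chain. If $\mathcal A$ fails, one of $g$ subintervals of length at most $\ell_{i-1}$ contains $p$ of them. The Markov property gives $\mathbb P(\mathcal A^c)\le g\pi_{i-1}$. Thus, with $\pi_0=0$,
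$$\pi_i\le g\pi_{i-1}+2\cdot2^{-m^2/8},\qquad\text{so}\qquad\pi_L\le2Lg^L2^{-m^2/8}\le0.01 .$$
∎

### B.5 Proof of Theorem 5.3

Suppose that (2) holds on every game $(G,\beta e_j)$ with good matrices. These games are valid, since $\|G\|\le5nS^{-3}$. By (4), $\|G^{-1}\beta e_j\|\le\beta/\sigma_{L+1}\le1/(2n)$, so (5) applies.

Say that run $j$ *succeeds* if
$$\|Gu^k\|,\|Gv^k\|\le\varepsilon\ \text{ for }k_0<k\le K,\qquad\|Gv^K-\beta e_j\|\le\beta/(2n).$$
By (5) and the choice of $k_0$, $\beta$ and $\varepsilon$, the event in (2) implies these inequalities.

**Most runs succeed.** By Lemma C.2 with $\eta=\beta$, the first $k_0$ episodes of $(G,\beta e_j)$ and $(G,0)$ are within total variation distance $0.01$. Let $\mathsf s$ be the memory states after $k_0$ episodes of $(G,0)$. Its law does not depend on $j$.

Success is an event of the form allowed in Lemma B.2. The error in that lemma is at most $0.05$, because $T^2\le S$ and $\|G\|\le5nS^{-3}$. So for good matrices, each run succeeds with probability at least $2/3-0.06>0.6$, averaged over $\omega$ and $\mathsf s$. If $F$ is the fraction of successful runs, then
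$$\mathbb E[F\,\mathbb I\{\text{good}\}]\ge0.59.\tag{9}$$

**Many successes force a long chain.** Suppose the matrices are good and $F\ge1/4$. Let $V$ have as its columns the final vectors $v^K$ of the successful runs. These columns are $L$-admissible. The matrix $GV$ is within $\beta/2$, in operator norm, of $\beta$ times a set of distinct columns of the identity. Hence
$$\|GVy\|\ge\beta/2\quad\text{for every unit vector }y.$$

If the columns contained no $\delta_L$-chain of length $p$, greedy selection would give $V=V_0+V_1$ with $\mathrm{rank}\,V_0<p$ and $\|V_1\|\le\sqrt n\,\delta_L$. The matrix $G_0V+\sigma_{L+1}V_0$ has rank at most $2Ld+p<n/4$, so it annihilates some unit vector $y$. For this vector,
$$\|GVy\|\le\sigma_{L+1}\sqrt n\,\delta_L=401n^{12.5}C\beta/S<\beta/2,$$
a contradiction. So $F\ge1/4$ implies $\mathcal B_L$ for the whole concatenated process.

Lemma B.4 now gives $\mathbb E[F\,\mathbb I\{\text{good}\}]\le1/4+0.01+0.01$, which contradicts (9). ∎

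## C AUXILIARY LEMMAS

**Fact C.1.** Let $Y$ be a $k\times l$ standard Gaussian matrix with $k\le l$.

(i) With probability at least $1-2e^{-t^2/2}$, its singular values lie in $[\sqrt l-\sqrt k-t,\sqrt l+\sqrt k+t]$ (Davidson & Szarek, 2001).

(ii) The Wishart matrix $\Xi=YY^\top$ has density proportional to $\det(\Xi)^{(l-k-1)/2}e^{-\mathrm{tr}\,\Xi/2}$ and is independent of $\Xi^{-1/2}Y$ (Muirhead, 1982). Weighting by $\det(\Xi)^{-\kappa}$ therefore changes its degrees of freedom from $l$ to $l-2\kappa$, provided that $l-2\kappa\ge k$.

(iii) If $k=l$, the ordered singular values have density proportional to $e^{-\sum_is_i^2/2}\prod_{i<j}(s_i^2-s_j^2)$ (Muirhead, 1982).

We also use Markov's inequality for polynomials:

(iv) A real polynomial of degree $l$ that is bounded by $b$ on $[-a,a]$ has derivative at most $bl^2/a$ in modulus there.

**Lemma C.2** (Change of measure). *Let $\mathbb Q$ be the law of $\ell$ successive observations, with conditional densities $q_k\ge1/2$ relative to given conditional probability measures. Let $p_k$ be adapted complex functions with conditional integral one and $|p_k-q_k|\le\eta$. Then*
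$$\mathbb E_{\mathbb Q}\Big|\prod_kp_k/q_k\Big|^2\le e^{2\eta^2\ell}.$$
*If the $p_k$ define a law $\mathbb P$, then $\mathbb P(\mathcal E)\le e^{\eta^2\ell}\sqrt{\mathbb Q(\mathcal E)}$ for every event $\mathcal E$, and $\mathrm{TV}(\mathbb P,\mathbb Q)\le\frac12\sqrt{e^{2\eta^2\ell}-1}$.*

*Proof.* Conditionally on the past, $\int|p_k|^2/q_k=1+\int|p_k-q_k|^2/q_k\le1+2\eta^2$. Iterating gives the first claim. The other two follow by Cauchy–Schwarz. ∎

**Lemma C.3** (Small singular values).

*(a) A $k\times(k+e)$ standard Gaussian matrix $Y$ has $j$ singular values at most $t$ with probability at most $k^j(t\sqrt k)^{j(j+e)}$.*

*(b) Let $m\le k\le n/2$ and $n\ge16$. With probability at least $\frac12n^{-5m^2}$, a $k\times k$ standard Gaussian matrix has all singular values at least $n^{-7}$ and $m$ of them at most $n^{-4}$.*

*Proof.* (a) On the stated event, $\|y^\top Y\|\le t\|y\|$ on some $j$-dimensional subspace. Choose a $j\times j$ minor of largest modulus in a basis matrix of this subspace, with index set $I$. By Cramer's rule, the subspace has a basis that equals the identity on $I$ and has all entries in $[-1,1]$.

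So each row of $Y$ indexed by $I$ is within $t\sqrt k$ of the span of the rows outside $I$. That span has codimension $j+e$. For fixed $I$, this forces $j(j+e)$ independent standard Gaussians to have modulus at most $t\sqrt k$. A union bound over $I$ finishes the proof.

(b) By (a) and Markov's inequality, all singular values lie in $[n^{-2},n]$ with probability at least $1/2$. Multiply the smallest $m$ of them by $n^{-5}$. This map is injective and has Jacobian $n^{-5m}$. In the density of Fact C.1(iii), the factors involving two scaled values contribute $n^{-5m(m-1)}$, and no other factor decreases. Hence the image has probability at least $\frac12n^{-5m^2}$, and it has the stated properties. ∎
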